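# Telescope and Count: A Short Proof of the Suboptimality Bound for Hierarchical Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) bound the suboptimality of an offline agent that clones primitive skills and chooses among them by pessimistic value iteration. Their proof combines a perturbation analysis of occupancy measures with two imported statistical theorems. We give a self-contained proof from one telescoping identity and Markov's inequality over a finite set. It has explicit constants and a better dependence on the skill length. The original statement omits hypotheses that its proof uses, most importantly that the cloning error transfers from the data to the learned policy. We show that without such a hypothesis the statement fails for every learner. With these hypotheses made explicit, we recover the original inequality in full.

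## Introduction

A hierarchical agent selects a skill and commits to it for $c$ steps. In offline reinforcement learning (RL), this shortens the horizon over which estimation errors accumulate. The price is that the skills must be learned, and that they may be unable to express optimal behavior. Theorem 1 of Yang et al. (2022) quantifies both effects. It asserts that, with probability $1-2\delta$,

$$
\mathrm{SubOpt}(\hat\pi_\theta)\le \underbrace{\frac{2Cr_{\max}}{(1-\gamma)(1-\gamma^c)}\sqrt{\frac{c^\dagger d^3\zeta}{N}}}_{\Delta}+\frac{\gamma c(c+1)r_{\max}}{(1-\gamma)(1-\gamma^c)}(\varepsilon_\Omega+\varepsilon_\theta). \tag{1}
$$

Their proof compares the resolvents of two $c$-step transition operators. It then quotes a guarantee for maximum likelihood and another for pessimistic value iteration (PEVI), each with a separate proof behind it. We therefore ask:

> *How little machinery suffices to prove this bound from first principles?*

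Two elementary facts suffice. The first is a telescoping identity over blocks of $c$ steps. It handles every comparison of returns, so no resolvents appear. The second is Markov's inequality for finitely many exponential moments. It replaces both imported theorems, and no self-normalized inequality is needed. Beyond textbook inequalities, we quote only Hoeffding's lemma.

One qualification is necessary. With only its printed hypotheses, (1) is false (Proposition 2). The original proof bounds the cloning error under the data distribution and then uses that bound under the learned policy. We measure this shift by a coefficient $\kappa$, which is at most $1$ when the two distributions agree. Our theorem holds for every $\kappa$ and implies (1) whenever $\kappa\le c(c+1)/\sqrt2$. The other conventions of the original proof are stated in the Preliminaries.

## Related Work

**Offline RL.** Yang et al. take their PEVI bound from Hu et al. (2022). That paper adapts the analysis of Jin et al. (2021), which uses the self-normalized inequality of Abbasi-Yadkori et al. (2011) and a cover of the value class. We keep the parametrization of that class from Jin et al. (2020). To it we apply the least-squares argument of Russo and Van Roy (2013), with one grid for both the regression error and the value function. An induction that keeps least-squares iterates bounded appears in Zanette et al. (2020), under an eigenvalue condition.

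For maximum likelihood, Yang et al. cite Uehara and Sun (2021), whose class-dependent coverage coefficient is the model for $\kappa$. We use the classical square-root likelihood argument (Zhang 2006; Agarwal et al. 2020). Applying it to whole trajectories follows Foster et al. (2024).

**Hierarchical learning.** The three-term decomposition below is due to Yang et al. Their resolvent calculation follows Nachum et al. (2018). Our replacement is the performance difference identity (Kakade and Langford 2002), taken over blocks. Lobel and Parr (2024) give a tight simulation lemma under uniform error bounds, whereas the errors here are controlled only on average. Recent analyses of hierarchy (Jawaid 2026; Wibault et al. 2026) concern other models, and we know of no later proof of (1). The individual devices we use are thus known. Our contribution is the short proof they combine into, together with the counterexample.

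## Preliminaries

Consider an MDP with discount $\gamma\in[0,1)$, initial law $\mu_0$ and rewards in $[0,r_{\max}]$. Let $J$ be the expected discounted return, $\pi^*$ a stationary optimal policy, and $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$. We assume the usual measurability and that maxima are attained. Fix $\delta\in(0,1)$ and write

$$g=\gamma^c,\qquad H=r_{\max}/(1-\gamma).$$

As in the proofs of Yang et al. and Nachum et al., the mean reward $r(s)$ depends only on the state. Action-dependent rewards are discussed after Theorem 1.

A *block* from $x=(s,z)$ starts at $s_0=s$ and follows the true primitive $\beta(\cdot\mid\cdot,z)$ for $c$ steps. Its reward is $R=\sum_{t<c}\gamma^tr_t$. Blocks are the transitions of the *hyper-MDP*, whose Bellman operator is

$$\mathbb BV(x)=\mathbb E[R+gV(s_c)\mid x].$$

The data are $N$ blocks with starting pairs $x_i$, rewards $R_i$ and final states $s_i'$. As in the original analysis, the skill labels are the true ones. Given the earlier blocks, $x_i$ may have any law $\nu_i$, and the block is then generated from $x_i$ as above. Put $\nu=\frac1N\sum_i\nu_i$. The learned primitive $\pi_\theta$ maximizes the likelihood of the logged actions over a finite class $\Pi_\theta\ni\beta$, and

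$$\varepsilon_\theta=\sqrt{\ln(|\Pi_\theta|/\delta)/N}.$$

**Definition 1 (Linearity).** The hyper-MDP is *linear* with features $\phi:\mathcal S\times\mathcal Z\to[-1,1]^d$ if, for every bounded $V$,

$$\mathbb BV=\phi^\top w_V\quad\text{with}\quad\|w_V\|_2\le d\,(H+\|V\|_\infty).$$

This is the property of linear MDPs on which the quoted PEVI bound rests. The formula $P(s'\mid s,a)=\Psi(s,a,s')^\top\omega$ displayed by Yang et al. does not supply it, since every finite transition kernel has that form with $d=1$. The standard definition that they cite (Jin et al. 2020) does.

**Proposition 1.** *Suppose $P(\cdot\mid s,a)=\Phi(s,a)^\top\mu(\cdot)$, where $\Phi\in[-1,1]^m$ and $\|\int V\,d\mu\|_2\le\sqrt m\,\|V\|_\infty$ for bounded $V$. Then the hyper-MDP is linear with $d=m+1$.*

The extra coordinate affects only the constant in (1). Like Yang et al., we assume that the learner is given the features of the hyper-MDP. Write $\phi_i=\phi(x_i)$.

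Let $\hat\pi$ be the high-level policy returned by PEVI (Appendix A), with $C=17$ and any $\zeta\ge\ln(4dN/\delta)$. This includes the original choice $\zeta=\ln(4dN/((1-\gamma)\delta))$, and increasing $C$ amounts to increasing $\zeta$. Executing $\hat\pi$ with $\beta$ or with $\pi_\theta$ gives the policies $\hat\pi_\beta$ and $\hat\pi_\theta$. Let $\pi^*_\beta$ be optimal in the hyper-MDP, with value function $V^*$.

For a policy $\sigma$ started from $\mu_0$, let

$$\rho_\sigma=(1-g)\sum_{j\ge0}g^j\,\mathrm{Law}_\sigma(s_{jc}).$$

Let $\hat\rho$ be the law of $(s,z)$ with $s\sim\rho_{\hat\pi_\beta}$ and $z\sim\hat\pi(\cdot\mid s)$. Total variation distance, $\mathrm{TV}$, takes values in $[0,1]$.

## Theoretical Analysis

We bound in turn the three terms of

$$
\mathrm{SubOpt}(\hat\pi_\theta)=\underbrace{J(\hat\pi_\beta)-J(\hat\pi_\theta)}_{\text{primitive error}}+\underbrace{J(\pi^*_\beta)-J(\hat\pi_\beta)}_{\text{offline error}}+\underbrace{J(\pi^*)-J(\pi^*_\beta)}_{\text{representation error}}.
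$$

For $p\in\Pi_\theta$, let $D_p(x)$ be the total variation distance between the laws of $(s_0,a_0,\dots,s_c)$ from $x$ under $p$ and under $\beta$. The *transfer coefficient* $\kappa$ is the least nonnegative number such that

$$\mathbb E_{\hat\rho}D_p\le\kappa\,(\mathbb E_\nu D_p^2)^{1/2}\quad\text{for all }p\in\Pi_\theta,$$

or $\infty$ if there is none. It depends on the data. By Cauchy–Schwarz, $\kappa\le\|d\hat\rho/d\nu\|_{L^2(\nu)}$ whenever this density exists. In particular $\kappa\le1$ if $\hat\rho=\nu$.

**Lemma 1.** *With probability at least $1-\delta$,*

$$J(\hat\pi_\beta)-J(\hat\pi_\theta)\le\frac{\gamma H}{1-g}\sqrt2\,\kappa\,\varepsilon_\theta.$$

The offline error is controlled by the original coverage condition. Let $X_j$ be the pair that starts the $j$-th block of a run, and put

$$\Sigma_s=(1-g)\sum_{j\ge0}g^j\,\mathbb E_{\pi^*_\beta}[\phi(X_j)\phi(X_j)^\top\mid s_0=s].$$

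**Lemma 2.** *Suppose that the hyper-MDP is linear and that, with probability at least $1-\delta/2$, we have $\Sigma_s\preceq\frac{c^\dagger}N\sum_i\phi_i\phi_i^\top$ for all $s$. Then, with probability at least $1-\delta$,*

$$J(\pi^*_\beta)-J(\hat\pi_\beta)\le\Delta.$$

Yang et al. impose their representation condition on a class of policies and apply it to $\pi^*$. We need it for $\pi^*$ alone.

**Lemma 3.** *Let $\Omega:\mathcal S\to\mathcal Z$. Draw $s_0\sim\rho_{\pi^*}$, follow $\pi^*$, and put $\tilde\beta=\beta(\cdot\mid\cdot,\Omega(s_0))$. Suppose the next-state laws satisfy*

$$\mathbb E\,\mathrm{TV}\big(P_{\pi^*}(\cdot\mid s_{k-1}),P_{\tilde\beta}(\cdot\mid s_{k-1})\big)\le\varepsilon_\Omega\qquad(1\le k\le c).$$

*Then*

$$J(\pi^*)-J(\pi^*_\beta)\le\frac{\gamma H}{1-g}\,c\,\varepsilon_\Omega.$$

Adding the three bounds gives the main result.

**Theorem 1.** *Under the hypotheses of Lemmas 2 and 3, with probability at least $1-2\delta$,*

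$$
\mathrm{SubOpt}(\hat\pi_\theta)\le\frac{2Cr_{\max}}{(1-\gamma)(1-\gamma^c)}\sqrt{\frac{c^\dagger d^3\zeta}{N}}+\frac{\gamma r_{\max}}{(1-\gamma)(1-\gamma^c)}\big(c\,\varepsilon_\Omega+\sqrt2\,\kappa\,\varepsilon_\theta\big).
$$

*On this event, (1) holds whenever $\kappa\le c(c+1)/\sqrt2$, and in particular whenever $\kappa\le1$.*

All proofs are in Appendix B. When $\kappa\le1$, the factor $c(c+1)$ of (1) improves to $c$ for $\varepsilon_\Omega$ and to $\sqrt2$ for $\varepsilon_\theta$.

The proof also covers other readings of the original hypotheses.

- One may assume outright that the mean one-step cloning error along $\hat\pi_\beta$ is at most $\varepsilon_\theta$ at each step of a block. Then (4) below gives $\mathbb E_{\hat\rho}D_{\pi_\theta}\le c\,\varepsilon_\theta$, and (5) yields (1) without reference to $\kappa$.
- In Lemma 3, one may draw $s_0$ from the ordinary discounted occupancy. Since $\rho_{\pi^*}$ is at most $c$ times that measure, the factor $c$ becomes $c^2$, which still gives (1).
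- For action-dependent rewards, next-state laws cannot control the loss: a one-state MDP has $\varepsilon_\Omega=0$ however poor its skills are. If $\varepsilon_\Omega$ compares action laws instead, our proof applies with $H$ in place of $\gamma H$.

Finally, some control of the shift is unavoidable.

**Proposition 2.** *Fix any learner and $\delta=1/8$. For every large $N$ there is an instance satisfying the hypotheses of Theorem 1, with $c=1$, $\gamma=1/2$, $r_{\max}=1$, $d=3$, $|\Pi_\theta|=2$, $\varepsilon_\Omega=0$ and $c^\dagger=O(1)$, on which the learner has suboptimality at least $1/4$ with probability at least $1/3$.*

On these instances the right side of (1) tends to zero, while $1/3>2\delta$. So (1) fails without a transfer condition.

## Conclusion

The hierarchical bound follows from a telescoping sum over blocks and two applications of Markov's inequality. Treating each block as a single observation also improves the dependence on the skill length. Coverage of the high-level features controls the offline error, but it does not control the error of the cloned skills.

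## Appendix A. Offline Algorithms

We analyze PEVI as Yang et al. state it, without truncating the values. Define

$$
\Lambda=I+\sum_i\phi_i\phi_i^\top,\qquad \hat w(V)=\Lambda^{-1}\sum_i\phi_i\big(R_i+gV(s_i')\big),
$$

$$
\Gamma(x)=b\,\|\phi(x)\|_{\Lambda^{-1}},\qquad b=CdH\sqrt\zeta.
$$

Here $b$ is their penalty scale, evaluated at the hyper-MDP's reward bound $(1-g)H$. Starting from $V_0=0$, the algorithm iterates

$$Q_{k+1}=\phi^\top\hat w(V_k)-\Gamma,\qquad V_{k+1}(s)=\max_zQ_{k+1}(s,z).$$

On convergence it returns a policy $\hat\pi$ greedy for $\hat Q=\lim Q_k$. As in the original, the guarantee concerns runs that return a policy. If $V_k\to\hat V$ pointwise, then $\hat w(V_k)$ converges. Hence $Q_k\to\hat Q$ uniformly and $\hat V=\max_z\hat Q$.

## Appendix B. Missing Proofs

Each policy $\sigma$ considered here starts afresh from the current state every $c$ steps. Put

$$T_\sigma V(s)=\mathbb E_\sigma[R+gV(s_c)\mid s_0=s].$$

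**Lemma 4.** *(a) For bounded $V$,*

$$J(\sigma)-\mathbb E_{\mu_0}V=\frac1{1-g}\,\mathbb E_{\rho_\sigma}[T_\sigma V-V]. \tag{2}$$

*(b) If $Y_1,\dots,Y_M$ satisfy $\mathbb Ee^{Y_j}\le1$, then $\max_jY_j\le\ln(M/\delta)$ with probability at least $1-\delta$.*

*Proof.* (a) With $R^{(j)}$ the reward of block $j$, the right side is $\sum_jg^j\,\mathbb E_\sigma[R^{(j)}+gV(s_{(j+1)c})-V(s_{jc})]$, which telescopes. (b) Apply Markov's inequality to $\sum_je^{Y_j}$. ∎

We use (2) together with two observations. First, if $0\le V\le H$, then $\sum_{t<c}\gamma^tr(s_t)+gV(s_c)$ lies in $[r(s_0),\,r(s_0)+\gamma H]$. So two laws $\mathsf P,\mathsf P'$ of a $c$-step path from the same state satisfy

$$\mathbb E_{\mathsf P}[R+gV(s_c)]-\mathbb E_{\mathsf P'}[R+gV(s_c)]\le\gamma H\,\mathrm{TV}(\mathsf P,\mathsf P'). \tag{3}$$

Second, if these laws have one-step kernels $K$ and $K'$, then

$$\mathrm{TV}(\mathsf P,\mathsf P')\le\sum_{k=1}^c\mathbb E_{\mathsf P}\,\mathrm{TV}\big(K(\cdot\mid s_{k-1}),K'(\cdot\mid s_{k-1})\big). \tag{4}$$

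Indeed, let $\mathsf P_k$ use $K$ for $k$ steps and $K'$ afterwards. Then $\mathsf P_k$ and $\mathsf P_{k-1}$ differ only in the kernel at step $k$, so their distance is at most the $k$-th summand.

### Proof of Proposition 1

Take

$$\phi(x)=\big(\mathbb E[R\mid x]/H,\ \mathbb E[\Phi(s_{c-1},a_{c-1})\mid x]\big),\qquad w_V=\Big(H,\ g\int V\,d\mu\Big).$$

Conditioning on $(s_{c-1},a_{c-1})$ gives $\mathbb BV=\phi^\top w_V$, and $\|w_V\|_2\le H+\sqrt m\,\|V\|_\infty$. ∎

### Proof of Lemma 1

Apply (2) with $\sigma=\hat\pi_\beta$ and $V$ the value function of $\hat\pi_\theta$. Since $V=T_{\hat\pi_\theta}V$, inequality (3) gives

$$J(\hat\pi_\beta)-J(\hat\pi_\theta)\le\frac{\gamma H}{1-g}\,\mathbb E_{\hat\rho}D_{\pi_\theta}. \tag{5}$$

By the definition of $\kappa$, it remains to show that $\mathbb E_\nu D_{\pi_\theta}^2\le2\varepsilon_\theta^2$.

For probability densities $f,f'$ with affinity $\alpha=\int\sqrt{ff'}$, Cauchy–Schwarz gives

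$$\mathrm{TV}(f,f')^2\le\tfrac14\int(\sqrt f-\sqrt{f'})^2\int(\sqrt f+\sqrt{f'})^2=1-\alpha^2\le2(1-\alpha).$$

Let $\ell_i(p)$ be the likelihood ratio of $p$ to $\beta$ on block $i$. The transition factors cancel in this ratio, so $\prod_i\ell_i(\pi_\theta)\ge1$. Given $x_i$ and the earlier blocks, the mean of $\sqrt{\ell_i(p)}$ is the affinity of the two block laws. Therefore

$$\mathbb E\big[\sqrt{\ell_i(p)}\mid\text{earlier blocks}\big]\le1-\tfrac12\mathbb E_{\nu_i}D_p^2\le\exp\big(-\tfrac12\mathbb E_{\nu_i}D_p^2\big).$$

By successive conditioning, $Y_p=\frac12\sum_i\ln\ell_i(p)+\frac N2\mathbb E_\nu D_p^2$ satisfies $\mathbb Ee^{Y_p}\le1$. Lemma 4(b) now gives, with probability at least $1-\delta$,

$$\tfrac N2\,\mathbb E_\nu D_{\pi_\theta}^2\le Y_{\pi_\theta}\le\ln(|\Pi_\theta|/\delta).\qquad∎$$

### Proof of Lemma 2

Rescale the rewards so that $H=1$, and hence $0\le R\le1-g$. We may assume $\Delta\le1$, since otherwise the claim is trivial. Put $L=e^\zeta\ge4dN/\delta$, and note that $\zeta\ge1$.

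**Step 1: one union bound.** Let $u,w\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$ range over the cube in which all entries lie in $[-L^3,L^3]$. Let $V$ be the function

$$s\mapsto\max_z\big(\phi(s,z)^\top w-\|A\phi(s,z)\|_2\big)$$

clipped to $[-2,2]$, and call every such $V$ *admissible*. Define

$$y_i=u^\top\phi_i,\qquad \xi_i=R_i+gV(s_i')-\mathbb BV(x_i),\qquad F(u,w,A)=\sum_i(2y_i\xi_i-y_i^2).$$

Hoeffding's lemma (Hoeffding 1963) states that a centered variable $\xi$ confined to an interval of length $l$ has $\mathbb Ee^{t\xi}\le e^{t^2l^2/8}$ for all real $t$. Fix $(u,w,A)$ and apply it to $\xi_i$, given $x_i$ and the earlier blocks, with $l=4$ and $t=y_i/4$. Successive conditioning gives $\mathbb Ee^{F/8}\le1$.

Moving each entry by at most $\eta$ changes $y_i$ by at most $d\eta$, $V$ by at most $2d^2\eta$, and $\xi_i$ by at most $4d^2\eta$. Since $|y_i|\le dL^3$ and $|\xi_i|\le4$, it changes $F$ by at most $18Nd^3L^3\eta\le L^6\eta$.

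Take a grid of accuracy $\eta=L^{-6}$. It needs at most $L^{10}$ values for each of the $d^2+2d\le3d^2$ entries. By Lemma 4(b), with probability at least $1-\delta/2$,

$$F\le8\ln(2L^{30d^2}/\delta)+1\le249\,d^2\zeta\quad\text{on the whole cube}.$$

Assume from now on that this event and the coverage event both hold. The rest of the proof is deterministic.

**Step 2: the penalty dominates the regression error.** Let $V$ be admissible and take $u=\hat w(V)-w_V$. Comparing the ridge objective at its minimizer $\hat w(V)$ and at $0$ gives $\|\hat w(V)\|_2^2\le4N$. Also $\|w_V\|_2\le3d$, so $u$ lies in the cube. The normal equations read $\Lambda u=\sum_i\phi_i\xi_i-w_V$. Thus

$$\|u\|_\Lambda^2=\sum_iy_i\xi_i-u^\top w_V\qquad\text{and}\qquad\|u\|_\Lambda^2=\sum_iy_i^2+\|u\|_2^2.$$

Twice the first identity minus the second gives

$$\|u\|_\Lambda^2=F-2u^\top w_V-\|u\|_2^2\le F+\|w_V\|_2^2\le258\,d^2\zeta\le b^2.$$

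By Cauchy–Schwarz, $|\phi^\top u|\le\Gamma$. Equivalently,

$$\mathbb BV-2\Gamma\le\phi^\top\hat w(V)-\Gamma\le\mathbb BV. \tag{6}$$

**Step 3: induction on the iterates.** Let $U(s)=2\sum_{j\ge0}g^j\,\mathbb E_{\pi^*_\beta}[\Gamma(X_j)\mid s_0=s]$. Jensen's inequality and $\Sigma_s\preceq(c^\dagger/N)\Lambda$ give

$$U(s)\le\frac{2b}{1-g}\sqrt{\operatorname{tr}(\Lambda^{-1}\Sigma_s)}\le\frac{2b}{1-g}\sqrt{\frac{c^\dagger d}N}=\Delta.$$

We claim that each $V_k$ is admissible and satisfies

$$V^*-U-g^k\le V_k\le1. \tag{7}$$

This holds for $V_0=0$. If it holds for $k$, then (6) gives $Q_{k+1}\le\mathbb BV_k\le1$. It also gives

$$V_{k+1}(s)\ge\mathbb E_{z\sim\pi^*_\beta(\cdot\mid s)}\big[\mathbb B(V^*-U-g^k)(s,z)-2\Gamma(s,z)\big]=V^*(s)-U(s)-g^{k+1},$$

where the equality uses the Bellman equations of $V^*$ and $U$. In particular $-2\le V_{k+1}\le1$, so clipping leaves $V_{k+1}$ unchanged. It is therefore admissible with $w=\hat w(V_k)$ and $A=b\Lambda^{-1/2}$, whose entries have size at most $\max(2\sqrt N,b)\le L^3$. This proves the claim.

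Let $k\to\infty$ in (7) and in $Q_{k+1}\le\mathbb BV_k$, using bounded convergence. We obtain $\hat V\ge V^*-\Delta$ and $\hat Q\le\mathbb B\hat V$. Since $\hat\pi$ is greedy, $\hat V\le T_{\hat\pi_\beta}\hat V$. Then (2) gives

$$J(\hat\pi_\beta)\ge\mathbb E_{\mu_0}\hat V\ge J(\pi^*_\beta)-\Delta.\qquad∎$$

### Proof of Lemma 3

Optimality in the hyper-MDP gives $V^*(s)\ge\mathbb BV^*(s,\Omega(s))$. Applying (2), and then (3) and (4), we get

$$J(\pi^*)-J(\pi^*_\beta)\le\frac1{1-g}\,\mathbb E_{s\sim\rho_{\pi^*}}\big[T_{\pi^*}V^*(s)-\mathbb BV^*(s,\Omega(s))\big]\le\frac{\gamma H}{1-g}\,c\,\varepsilon_\Omega.\qquad∎$$

### Proof of Theorem 1

The events of Lemmas 1 and 2 hold together with probability at least $1-2\delta$. Add the three bounds and substitute the values of $g$ and $H$. If $\sqrt2\,\kappa\le c(c+1)$, then $c\,\varepsilon_\Omega+\sqrt2\,\kappa\,\varepsilon_\theta\le c(c+1)(\varepsilon_\Omega+\varepsilon_\theta)$, which gives (1). ∎

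### Proof of Proposition 2

We construct two instances, labeled $+$ and $-$. Both have states $\{0,1\}$, reward $r(s)=s$, uniform $\mu_0$ and actions $\{0,\frac12,a_+,a_-\}$. An action $a\in\{0,\frac12\}$ leads to state $1$ with probability $a$. In instance $\pm$, action $a_\pm$ leads to state $1$ and action $a_\mp$ leads to state $0$.

The skills are $\{0,\frac12,1\}$. The true primitive $\beta^\pm$ plays $z$ for $z<1$ and plays $a_\pm$ for $z=1$. Let $\Pi_\theta=\{\beta^+,\beta^-\}$. The data are i.i.d., with a uniform state and an independent skill. Skill $1$ has probability $1/(3N)$, and the other two are equally likely.

In both instances, skill $z$ leads to state $1$ with probability $z$. So the hyper-MDP is linear with $\phi=(1,s,z)$. Every action has the next-state law of some skill, so $\varepsilon_\Omega=0$. The matrix $\frac1N\sum_i\phi_i\phi_i^\top$ converges in probability to a nonsingular matrix, and $\Sigma_s\preceq3I$. Hence coverage holds for large $N$ with a constant $c^\dagger$. The linearity condition printed by Yang et al. also holds, with $\Psi=(P^+,P^-,0)$, $\Phi=(r,r,0)$ and $\omega$ the first or second basis vector.

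For any action, the probabilities of reaching state $1$ in the two instances sum to at most $1$. The optimal policy is in state $1$ at all times $t\ge1$. Hence every policy has suboptimality at least $\gamma/2=1/4$ in one of the instances.

With probability at least $2/3$, skill $1$ never appears in the data. On this event the learner's input has the same law in both instances. Its two probabilities of suboptimality at least $1/4$ therefore sum to at least $2/3$, and one of them is at least $1/3$. ∎
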